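# How Many Features Survive Multitask Finetuning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask finetuning prepares a model for a new task by first training it on related tasks. The linear case study of Xu et al. (2024) explains its success through coverage: with infinitely many tasks from a symmetric distribution, every covered feature receives the same weight. We ask how many of the $d$ covered features remain in the representation after finetuning on $M$ random tasks. Although $O(d)$ tasks already span the feature space, keeping every feature has a sharp threshold at $M=4d^3$. Below the threshold, an explicit semicircle integral gives the number of surviving features. For $M=o(d^3)$ this number is $(c_*+o(1))\,d^{1/10}M^{3/10}$, where $c_*=\frac52\left(\frac4{15\pi}\right)^{2/5}\approx0.932$. We prove the law for Gaussian tasks whenever $M/d\to\infty$. For a class of sub-Gaussian tasks, including the hypercube tasks of Xu et al., we prove it whenever $M/d^{11/7}\to\infty$. The number of samples per task does not affect the law. The same theorems give the rank of the Bures–Wasserstein barycenter of random rank-one matrices.

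## 1 Introduction

Foundation models are often adapted to tasks for which few labels exist. A common intermediate step is *multitask finetuning*, which trains a shared representation on auxiliary tasks, each with its own linear head. Xu et al. (2024) analyze this step through the diversity of the auxiliary tasks and their consistency with the target. Their linear case study interprets diversity as coverage of latent features. It solves the population problem, where the task distribution is known exactly.

In practice one draws finitely many tasks. The representation has a limited norm, so features compete for weight, and a feature that is slightly underrepresented may receive none. No downstream head can then recover it. This paper asks how many features survive, and how many tasks it takes to keep them all.

Dimension counting suggests either $d$ tasks, to span the features, or $d^2$ tasks, to determine a $d\times d$ matrix. Both counts are too small. Finetuning turns out to soft-threshold the empirical covariance of the tasks, and it discards a direction whose variance is below average by a fraction $1/d$. The sampling fluctuations have size $2\sqrt{d/M}$, and they fall below $1/d$ only at $M=4d^3$.

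We make three contributions. *For the representation*, we find the asymptotic rank of every optimal solution (Theorem 3.1) and prove the sharp threshold (Theorem 3.2). *For target tasks*, we give the exact average excess loss, and we show that $o(d^3)$ tasks leave some pair of well-separated classes with vanishing margin (Corollary 3.3). *For anisotropic Gaussian tasks*, we give an exact rule, in every dimension, for which features survive in the population problem (Theorem 3.4).

### 1.1 Related Work

Transfer guarantees for linear representations usually require a well-conditioned matrix of task vectors (Tripuraneni et al., 2020; Du et al., 2021). For isotropic tasks, $O(d)$ tasks provide this. Cai et al. (2026) obtain sharp rates when the rank is known. Norm-constrained representations have average-risk bounds (Maurer et al., 2016) and are known to favor low rank (Argyriou et al., 2008). These works do not determine the rank that training produces.

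Our objective is equivalent to a semidefinite program over $M\times M$ correlation matrices (Section 2), so some optimum has rank at most $\sqrt{2M}$ (Barvinok, 1995; Pataki, 1998). The closest work is Esfandiari & Hajiaghayi (2026). They find the optimal rank for orthogonally invariant $n\times n$ objectives with a regular spectrum, confirming the $n^{2/5}$ prediction of Hastings (2000) and Aspelmeier & Moore (2004). Their results include a Gaussian Gram matrix of fixed aspect ratio and certain Gaussian-smoothed inputs, and $c_*$ is also their constant for the Gaussian orthogonal ensemble.

Their hypotheses exclude $M/d\to\infty$, where all but a vanishing fraction of the Gram eigenvalues are zero. They also exclude unsmoothed discrete data. We treat both cases, and find a two-parameter rank law that ends in a full-rank transition. Three ingredients of our proof appear in their paper: comparison with a simplex projection, clipped quadratic statistics over a weighted ball, and a triangular coupling of Haar and Gaussian frames. They bound the rank from above by deleting sets of coordinates from a dual certificate. We instead combine a leave-one-task-out inequality with the variational method of Catoni, in the form used by Zhivotovskiy (2024). The threshold needs a separate argument in operator norm.

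Truncated semicircles also describe estimators in quantum tomography (Knips et al., 2015; Scholten & Blume-Kohout, 2018; Acharya et al., 2019). For Gaussian Wasserstein barycenters, one nondegenerate input ensures a nondegenerate barycenter (Agueh & Carlier, 2011). More generally, the barycenter's rank is at least the largest input rank (Yun & Zemel, 2025). For our inputs that bound is one.

## 2 Background: Linear Multitask Finetuning

This section recalls the case study of Xu et al. (2024, Section 3.1 and Appendix E). We take $d$ to be the number of covered features and absorb their orthonormal dictionary into the representation. For matrices, $\|\cdot\|$ is the operator norm and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$.

**Tasks and Loss.** A task has two equally likely latent classes $z,z'$ with labels $-1,+1$. An input is its class vector plus centered noise. The representation $\phi\in\mathbb R^{d\times d}$ satisfies $\|\phi\|_F\le1$, and each head satisfies $\|w\|\le1$. The loss is $-y\,w^\top\phi x$, as in Shi et al. (2023). Optimizing the head gives the task loss $-\|\phi v\|$, where $v=(z'-z)/2$. We call $\|\phi v\|$ the *margin*. With $m$ samples, the empirical loss is $-\|\phi\hat v\|$, where $\hat v=\frac1m\sum_jy_jx_j$.

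**Multitask Finetuning.** Let $g_1,\dots,g_M$ be the vectors $\hat v$ of the auxiliary tasks, rescaled by a common constant. With $A=\phi^\top\phi$, minimizing their average loss becomes

$$
\max_{A\in\mathcal A}F_M(A),\qquad F_M(A)=\frac1M\sum_{i=1}^M\sqrt{g_i^\top Ag_i},\qquad \mathcal A=\{A\succeq0:\operatorname{tr}A=1\}.\tag{1}
$$

We write $\hat A$ for a maximizer. The number of surviving features is $\operatorname{rank}\hat A=\operatorname{rank}\phi$.

**Two Equivalent Problems.** The squared Wasserstein distance from $\mathcal N(0,X)$ to $\mathcal N(0,gg^\top)$ is $\operatorname{tr}X+\|g\|^2-2\sqrt{g^\top Xg}$. The barycenters of the matrices $g_ig_i^\top$ are therefore the matrices $F_M(\hat A)^2\hat A$. Alternatively, optimizing $\phi$ before the heads gives the semidefinite program $\max\sum_{i,j}\langle g_i,g_j\rangle\langle w_i,w_j\rangle$ over unit vectors $w_i$.

## 3 Theoretical Analysis: The Features That Survive

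We first specify the task distribution and then state the results. All proofs are in the appendix. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 1** (Isotropic Tasks). *The entries of $g_1,\dots,g_M$ are i.i.d. and symmetric, with variance $1$. For a fixed constant $K$, their sub-Gaussian norm is at most $K$, their fourth moment $m_4$ is at least $1+1/K$, and $M\le d^K$. Their law may depend on $d$.*

**Hypercube Tasks.** The first example in Appendix E.1 of Xu et al. draws $z,z'$ uniformly from $\{-1,+1\}^d$. Take $m/2$ samples from each class, with isotropic Gaussian noise of any variance, including zero. Assumption 1 then holds with $m_4\in[2,3]$, uniformly in $m$ and in the noise level. By concavity and invariance under signed permutations, $I/d$ maximizes the population objective. Any loss of features is therefore caused by the finite sample of tasks.

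**The Predicted Solution.** Let $S=\frac1M\sum_ig_ig_i^\top$ and define

$$
A_0=(S-\mu I)_+,\qquad\text{with $\mu$ chosen so that }\operatorname{tr}A_0=1.
$$

The positive part acts on eigenvalues. Let $\varrho_{\rm sc}(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$, and define $\theta<2$ and $k_*$ by

$$
\int(x-\theta)_+\,\varrho_{\rm sc}(x)\,dx=\sqrt{M/d^3},\qquad k_*=d\int_\theta^2\varrho_{\rm sc}(x)\,dx.\tag{2}
$$

**Key Results.** The first theorem identifies the solution and its rank.

**Theorem 3.1** (Number of Features). *Suppose Assumption 1 holds, $M=O(d^3)$, and either*

- **(G)** *the entries are Gaussian and $M/d\to\infty$, or*
- **(U)** *$M/d^{11/7}\to\infty$.*

*Then w.h.p. every maximizer of (1) satisfies*

$$
\|\hat A-A_0\|_F=o(\|A_0\|_F),\qquad \operatorname{rank}\hat A=(1+o(1))\,k_*.
$$

*If also $M=o(d^3)$, then*

$$
\operatorname{rank}\hat A=\left(\frac52\Big(\frac4{15\pi}\Big)^{2/5}+o(1)\right)d^{1/10}M^{3/10}.
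$$

For example, $d^2$ tasks keep about $0.932\,d^{7/10}$ features. Keeping half of the features takes $\frac{16}{9\pi^2}d^3\approx0.18\,d^3$ tasks.

By (2), $k_*=d$ exactly when $M\ge4d^3$. Theorem 3.1 still allows $o(d)$ features to be lost in that range. The next theorem rules this out above the threshold.

**Theorem 3.2** (Sharp Threshold). *Suppose Assumption 1 holds and $M/d^3\to\alpha\in(0,\infty]$. Then w.h.p. every maximizer satisfies*

$$
d\,\lambda_{\min}(\hat A)=\big(1-2/\sqrt\alpha\big)_++o(1).
$$

*If $\alpha>4$, the maximizer is unique and has rank $d$. If $\alpha<4$, every maximizer has a kernel of dimension at least $c(\alpha)d$, where $c(\alpha)>0$.*

The quantity $\sqrt{d\,\lambda_{\min}(\hat A)}$ is the worst ratio, over target directions, of the finetuned margin to the margin under $I/d$. Thus Theorem 3.2 gives the worst-case learning curve. For hypercube tasks, neither theorem depends on $m$. More samples per task cannot replace more tasks.

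**Corollary 3.3** (Target Tasks). *In the setting of Theorem 3.1, let $M=o(d^3)$. The following hold w.h.p.*

1. *If $g$ is a fresh task vector with any entry law allowed by Assumption 1, then*
$$
\mathbb E_g\sqrt{g^\top g/d}-\mathbb E_g\sqrt{g^\top\hat Ag}=\frac{5+o(1)}{14\,k_*}.
$$
2. *Some classes $z,z'\in\{-1,+1\}^d$ have margin at least $1/2$ under $I/d$, but margin at most $6e^{-d/(9k_*)}=o(1)$ under $\hat A$.*

The average excess loss tends to zero, so it does not reveal that most features have been lost.

**Remark** (The Diversity Parameter). The $\nu$-diversity condition of Xu et al. bounds the change in target loss by $1/\nu$ times the change in average loss. It fails for hypercube tasks with target $v=e_1$. Along $I/d+\epsilon(e_1e_1^\top-e_2e_2^\top)$, the average loss is smooth and even in $\epsilon$, so it changes by $O(\epsilon^2)$. The target loss changes by order $|\epsilon|$. The same perturbation applies at the diagonal representation used in their Theorem 3.3, so we do not use the lower bound on $\nu$ stated there.

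### 3.1 Case Study of Anisotropic Tasks

The threshold is high because finetuning is very sensitive to anisotropy. For Gaussian tasks, this sensitivity can be computed exactly.

**Theorem 3.4** (Survival Rule). *Let $d\ge2$ and $g\sim\mathcal N(0,\operatorname{diag}(s_1,\dots,s_d))$, with $s_1\ge\dots\ge s_d>0$. The maximizer of $\mathbb E\sqrt{g^\top Ag}$ over $\mathcal A$ is unique and diagonal. Its $k$-th diagonal entry is positive if and only if*

$$
\sum_{j<k}\Big(1-\frac{s_k}{s_j}\Big)<1.
$$

For $s_j=1/j$ the sum is $(k-1)/2$. Exactly two features survive in every dimension, even with full coverage and infinitely many tasks.

The rule also gives intuition for Theorem 3.2. If we insert the eigenvalues of $S$ and take $k=d$, the sum is about $2d\sqrt{d/M}$. This equals one at $M=4d^3$.

## 4 Conclusions

In the linear model of multitask finetuning, covering a feature does not ensure that it is kept. The optimal representation soft-thresholds the task covariance. Its rank grows as $d^{1/10}M^{3/10}$ until $M$ is of order $d^3$, and it becomes full at $4d^3$ tasks. Average performance converges much earlier. It would be interesting to know whether this gap also appears in nonlinear models.

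## References

- A. Acharya, T. Kypraios, M. Guţă. A comparative study of estimation methods in quantum tomography. arXiv:1901.07991, 2019.
- M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.
- T. Aspelmeier, M. A. Moore. Generalized Bose–Einstein phase transition in large-$m$ component spin glasses. *Phys. Rev. Lett.*, 2004.
- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
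- H. Esfandiari, M. Hajiaghayi. Optimal rank and stability of random semidefinite programs. arXiv:2612.48601, 2026.
- M. B. Hastings. Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry. *J. Stat. Phys.*, 2000.
- L. Knips et al. How long does it take to obtain a physical density matrix? arXiv:1512.06866, 2015.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
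- T. Scholten, R. Blume-Kohout. Behavior of the maximum likelihood in quantum state tomography. *New J. Phys.*, 2018.
- Z. Shi et al. The trade-off between universality and label efficiency of representations from contrastive learning. *ICLR*, 2023.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- Z. Xu, Z. Shi, J. Wei, F. Mu, Y. Li, Y. Liang. Towards few-shot adaptation of foundation models via multitask finetuning. *ICLR*, 2024. arXiv:2402.15017.
- H. Yun, Y. Zemel. Gaussian optimal transport beyond Brenier's theorem. arXiv:2512.21464, 2025.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 2024.

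# Appendix

Appendix A states the limitations, and Appendix B lists the published results we use. Appendices C and D prove Theorems 3.1 and 3.2. Appendix E proves Corollary 3.3 and Theorem 3.4.

## A Limitation

The results concern global optima of the linear model. They do not address early stopping from a pretrained initialization, and we report no experiments. For non-Gaussian tasks, we do not prove the rank law when $M=O(d^{11/7})$.

## B Preliminaries

Constants $c,C>0$ do not depend on $d$. Let $W=gg^\top-I$, where $g$ has the law of $g_1$. For symmetric $X,X'$, a direct expansion gives

$$
V(X,X'):=\mathbb E\langle W,X\rangle\langle W,X'\rangle=2\langle X,X'\rangle+(m_4-3)\sum_jX_{jj}X'_{jj}.\tag{3}
$$

Hence $c\|X\|_F^2\le V(X,X)\le C\|X\|_F^2$.

**(T1) Hanson–Wright** (Rudelson & Vershynin, 2013). For a fixed matrix $Y$,
$$\mathbb P(|\langle W,Y\rangle|>s)\le2\exp\big(-c\min\{s^2/\|Y\|_F^2,\ s/\|Y\|\}\big).$$
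If $\|Y\|\le c$, then $\log\mathbb Ee^{\langle W,Y\rangle}\le C\|Y\|_F^2$. For every $Y$, $\|\langle W,Y\rangle\|_{\psi_1}\le C\|Y\|_F$.

**(T2) Covariance bound** (Koltchinskii & Lounici, 2017). For fixed $R\succeq0$,
$$\mathbb E\|R^{1/2}(S-I)R^{1/2}\|\le C\big(\sqrt{\|R\|\operatorname{tr}R/M}+\operatorname{tr}R/M\big).$$

**(T3) Contraction** (Maurer, 2016). For Lipschitz $f:\mathbb R^2\to\mathbb R$ and independent random signs,
$$\mathbb E\sup_s\sum_i\varepsilon_if(a_i(s),a_i'(s))\le\sqrt2\operatorname{Lip}(f)\,\mathbb E\sup_s\sum_i\big(\varepsilon_ia_i(s)+\varepsilon_i'a_i'(s)\big).$$

**(T4) Matrix sums** (Tropp, 2016). For independent centered symmetric $n\times n$ matrices, $n\ge2$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le C\sqrt{\log n}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+C\log n\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}.$$

**(T5) Local law and rigidity** (Bloemendal et al., 2014, Theorems 2.4 and 2.10, Lemma 3.3). Let $2d\le M\le d^K$, $\sigma=\sqrt{d/M}$ and $\gamma_\pm=(1\pm\sigma)^2/\sigma$. Let $m_{\rm MP}$ be the Stieltjes transform of the density $\sqrt{(x-\gamma_-)(\gamma_+-x)}/(2\pi\sigma x)$ on $[\gamma_-,\gamma_+]$. Fix $\epsilon>0$, and let $|z-\gamma_+|\le C$ with $\operatorname{Im}z\ge d^{-1/2}$. Then $|m_{\rm MP}(z)|\le C$, and w.h.p.

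$$
\max_j\big|(S/\sigma-z)^{-1}_{jj}-m_{\rm MP}(z)\big|\le d^\epsilon\left(\sqrt{\frac{\operatorname{Im}m_{\rm MP}(z)}{d\operatorname{Im}z}}+\frac1{d\operatorname{Im}z}\right).
$$

Also, w.h.p. the extreme eigenvalues of $S/\sigma$ lie within $d^{-2/3+\epsilon}$ of $\gamma_\pm$.

## C Deferred Proofs: The Rank Law

By passing to subsequences, we may assume $M/d^3\to\alpha\in[0,\infty)$. Set

$$
r=d^{1/10}M^{3/10},\qquad \eta=(M/d^3)^{1/5}=\frac1{r\sigma}=(r/d)^{2/3},\qquad N=(\mu I-S)_+.
$$

Thus $S-\mu I=A_0-N$. The scales satisfy $d^{2/5}\le r\le Cd$, $r^2=o(M)$ and $\sqrt d/M=o(1/r)$. Condition (U) says that $rd/M\to0$.

### C.1 Spectrum of the Task Covariance

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$.

**Lemma C.1.** *We have $k_*\asymp r$, and the following hold w.h.p.*

1. *$|\mu-1|\le C(\sigma+1/r)$, $\|A_0\|\le C/r$, $\operatorname{rank}A_0\le Cr$, and $\|A_0\|_F^2\asymp1/r$.*
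2. *$\max_j|d(A_0)_{jj}-1|=o(1)$.*
3. *For fixed $\delta\in(0,1)$ there is $c_\delta>0$ such that $\lambda_k\ge\mu+c_\delta/r$ for $k\le(1-\delta)k_*$, and $\lambda_k\le\mu-c_\delta/r$ for $k\ge(1+\delta)k_*$.*
4. *$\operatorname{tr}(N+I/r)^{-1}\le C\sigma M$.*
5. *If $\alpha=0$, then $k_*/r\to c_*$ and $k_*\|A_0\|_F^2=10/7+o(1)$.*

*Proof.* Let $U_{jk}$ be the $j$-th entry of the $k$-th unit eigenvector. Define

$$
y_k=r\big((1+\sigma)^2-\lambda_k\big),\qquad \nu_j=\frac dr\sum_kU_{jk}^2\,\delta_{y_k},\qquad n(y)=\frac1{2\pi}\sqrt{\big(y(4-\alpha^{1/5}y)\big)_+}.
$$

The average of the $\nu_j$ is $\frac1r\sum_k\delta_{y_k}$. For fixed $\zeta$ in the upper half-plane and $z=\gamma_++\eta\zeta$,

$$
\eta^{-1/2}\operatorname{Im}(S/\sigma-z)^{-1}_{jj}=\int\frac{\operatorname{Im}\zeta}{|y+\zeta|^2}\,d\nu_j(y).
$$

By dominated convergence, $\eta^{-1/2}\operatorname{Im}m_{\rm MP}(z)$ tends to the same integral against $n(y)\,dy$. After division by $\sqrt\eta$, the error in (T5) is $O(d^\epsilon r^{-1/2})=o(1)$. Convergence of Poisson integrals on a countable dense set implies vague convergence. Hence $\nu_j\to n(y)\,dy$ vaguely in probability, uniformly in $j$.

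Since $\eta\ge d^{-2/5}$, rigidity gives $y_1=o(1)$. So for fixed $x>0$ and $p\in\{0,1,2\}$, uniformly in $j$,

$$
\int_{y<x}(x-y)^p\,d\nu_j(y)\longrightarrow n_p(x):=\int_0^x(x-y)^pn(y)\,dy.\tag{4}
$$

Let $\ell$ solve $n_1(\ell)=1$. Averaging (4) over $j$ with $p=1$ gives $\mu=(1+\sigma)^2-(\ell+o(1))/r$. The same limit for each $j$ gives part 2. The case $p=2$ gives $r\|A_0\|_F^2\to n_2(\ell)$. Substituting $x=2-\eta y$ in (2) gives $k_*/r\to n_0(\ell)>0$. Parts 1 and 3 now follow from the case $p=0$ and the continuity of $n_0$.

For part 4, take $\zeta=1+\mathrm i$ and use $y_k+1\ge1/2$. By (T5),

$$
C\ge-\frac1d\operatorname{Re}\operatorname{tr}(S/\sigma-z)^{-1}=\frac1{d\eta}\sum_k\frac{y_k+1}{(y_k+1)^2+1}\ge\frac1{5d\eta}\sum_k\frac1{y_k+1}.
$$

The eigenvalues of $N+I/r$ are at least $c(y_k+1)/r$. The trace of its inverse is thus at most $Crd\eta=C\sigma M$.

If $\alpha=0$, then $n(y)=\sqrt y/\pi$. Integration gives $\ell=(15\pi/4)^{2/5}$, $n_0(\ell)=5/(2\ell)$ and $n_2(\ell)=4\ell/7$. This proves part 5. ∎

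### C.2 Uniform Estimates

For a large constant $L$, define

$$
\begin{aligned}
\mathcal B&=\{X\succeq0:\operatorname{tr}X\le1,\ \|X\|_F^2\le L/r,\ \langle N,X\rangle\le1/r\},\\
\mathcal B'&=\{X\in\mathcal B:\|X\|\le L/r,\ \operatorname{rank}X\le Lr\}.
\end{aligned}
$$

Choose $L$ so that, w.h.p., $A_0\in\mathcal B'$, $(\sqrt r\|A_0\|_F+1)^2\le L$ and $r/L\le k_*\le Lr/3$. These sets depend on the data. The next lemma removes that dependence, and it is the only place where (G) or (U) is needed.

**Lemma C.2** (Decoupling). *There are i.i.d. vectors $x_1,\dots,x_M$ with the law of $g_1$, a matrix $D$ independent of them, a random matrix $J$, and a deterministic $\rho\to0$ such that w.h.p.*

$$
g_i=\sqrt\mu\,J^\top x_i,\qquad\|J\|\le2,\qquad D\succeq I/r,\qquad\operatorname{tr}D^{-1}\le\rho M.
$$

*Moreover, w.h.p. and uniformly over $X,X'\in\mathcal B$, the matrices $Y=JXJ^\top$ and $Y'=JX'J^\top$ satisfy*

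$$
\langle D,Y\rangle\le3/r,\qquad\operatorname{tr}Y=\operatorname{tr}X+o(r^{-1/2}),\qquad V(Y,Y')=V(X,X')+o(1/r).
$$

*Proof.* In case (U), take $x_i=g_i$, $J=\mu^{-1/2}I$, $D=I/r$ and $\rho=rd/M$. Since $r\sigma^2=\rho$, we have $\mu=1+o(r^{-1/2})$. All the claims follow.

In case (G), let $G$ have rows $g_i^\top$, and write $S=U\Lambda U^\top$ with decreasing eigenvalues. The frame $Q=GU\Lambda^{-1/2}/\sqrt M$ is Haar distributed and independent of $S$. Independently, draw an upper triangular matrix $T$ with independent entries and positive diagonal, where $MT_{jj}^2\sim\chi^2_{M-j+1}$ and $T_{jk}\sim\mathcal N(0,1/M)$ for $j<k$. By the Bartlett decomposition, $\sqrt M\,QT$ is a standard Gaussian matrix independent of $S$. Let $x_i^\top$ be its rows, and set

$$
J=\mu^{-1/2}T^{-1}\Lambda^{1/2}U^\top,\qquad D=U^\top NU+I/r,\qquad\rho=C\sigma.
$$

The bound on $\operatorname{tr}D^{-1}$ is Lemma C.1(4).

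The matrix $D$ is diagonal with nondecreasing entries. Given $S$, the off-diagonal entries of $T'=D^{1/2}TD^{-1/2}$ are therefore independent centered Gaussians of variance at most $1/M$. So both $T$ and $T'$ equal $I+O(\sigma)$ in operator norm w.h.p. In particular $\|J-U^\top\|=o(1)$. This gives the claims about $\|J\|$ and $V$, because $V=2\langle\cdot,\cdot\rangle$ in the Gaussian case.

Next, the identity $D^{1/2}J=\mu^{-1/2}T'^{-1}\Lambda^{1/2}D^{1/2}U^\top$ gives
$$\langle D,Y\rangle\le(1+o(1))\langle N+I/r,X\rangle\le3/r.$$

Finally, let $\tilde S=\frac1M\sum_ix_ix_i^\top$. Conditionally on $D$, (T2) gives

$$
\mathbb E\|D^{-1/2}(\tilde S-I)D^{-1/2}\|\le C\sqrt{r\rho}.\tag{5}
$$

Thus $\langle\tilde S,Y\rangle=\operatorname{tr}Y+o(r^{-1/2})$ uniformly. We also have $\langle\tilde S,Y\rangle=\langle S,X\rangle/\mu=\operatorname{tr}X+O(1/r)$. Comparing the two proves the trace claim. ∎

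Inequality (5) holds in case (U) for the same reason. Define the linear functionals

$$
t_i(X)=g_i^\top Xg_i/\mu-\operatorname{tr}X,\qquad\text{so that}\qquad\frac1M\sum_it_i(X)=\frac{\langle A_0-N,X\rangle}\mu.\tag{6}
$$

**Lemma C.3.** *There is a deterministic $b\to\infty$ with $b=o(\sqrt r)$ for which the following holds. Let $\mathcal O(X)=\{i:|t_i(X)|>b/\sqrt r\}$. Then w.h.p., uniformly over $X,X'\in\mathcal B$:*

1. *$|\mathcal O(X)|\le CM/b^4$.*
2. *$\frac1M\sum_{i\notin\mathcal O(X)\cup\mathcal O(X')}t_i(X)t_i(X')=V(X,X')+o(1/r)$.*
3. *If $X\in\mathcal B'$, then $\frac1M\sum_iu_it_i(X)=o(1/r)$, uniformly over all $u\in\mathbb R^M$ with at most $M/b$ nonzero entries, $\|u\|_\infty\le1$ and $\|u\|_2^2\le M/r$.*

*Proof.* Condition on a matrix $D$ that satisfies the bounds of Lemma C.2. Put $\tilde W_i=x_ix_i^\top-I$ and $\tau_i(Y)=\sqrt r\langle\tilde W_i,Y\rangle$. By Lemma C.2,

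$$
\sqrt r\,t_i(X)=\tau_i(Y)+o(1)\tag{7}
$$

uniformly in $i$ and $X$. Here $Y$ lies in the set $\{Y\succeq0:\|Y\|_F^2\le C/r,\ \langle D,Y\rangle\le3/r\}$, which does not depend on the $x_i$. On this set, $\mathbb E\tau_i(Y)^4\le C$ by (T1).

*Parts 1 and 2.* Let $f:\mathbb R^2\to\mathbb R$ be Lipschitz. Symmetrization and (T3), followed by desymmetrization and (5), give

$$
\begin{aligned}
\mathbb E\sup_{Y,Y'}\Big|\frac1M\sum_if(\tau_i(Y),\tau_i(Y'))-\mathbb Ef\Big|
&\le\frac{C\operatorname{Lip}(f)}{\sqrt r}\,\mathbb E\Big\|\frac1M\sum_i\varepsilon_iD^{-1/2}\tilde W_iD^{-1/2}\Big\|\\
&\le C\operatorname{Lip}(f)\sqrt\rho.
\end{aligned}
$$

By Markov's inequality and (7), the average of $f(\sqrt r\,t_i(X),\sqrt r\,t_i(X'))$ is w.h.p. uniformly within $\epsilon_d\operatorname{Lip}(f)$ of $\mathbb Ef$. The sequence $\epsilon_d\to0$ does not depend on $f$. Choose $b\to\infty$ so slowly that $b^4\epsilon_d\to0$ and $b^2/r\to0$.

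For part 1, take $f=\min\{1,(2|\tau|/b-1)_+\}$, whose mean is at most $C/b^4$. For part 2, let $f$ be the product of its two arguments, each clipped to $[-b,b]$. Then $\operatorname{Lip}(f)\le2b$ and $\mathbb Ef=rV(Y,Y')+O(1/b)$. By part 1, deleting the indices in $\mathcal O(X)\cup\mathcal O(X')$ changes the average by $O(b^{-2})$.

*Part 3.* Since $\|u\|_1\le M/\sqrt r$, the error in (7) contributes $o(1/r)$. Let $k=\lceil Lr\rceil$. We can write $Y=\psi\psi^\top$, where $\psi\in\mathbb R^{d\times k}$, $\|\psi\|^2\le C/r$ and $\|D^{1/2}\psi\|_F^2\le3/r$. It suffices to bound the seminorm
$$Z(u)=\sup_\psi\Big|\sum_iu_i\langle\tilde W_i,\psi\psi^\top\rangle\Big|,$$
where the supremum is over all such $\psi$.

Fix $u$ and a small $\epsilon>0$. The constants below do not depend on $\epsilon$. Let $\Xi$ be a standard Gaussian $d\times k$ matrix, let $\beta^2=1/(\epsilon^2Mr)$, and let $\mathsf P$ be the law of $\beta D^{-1/2}\Xi$. Chevet's inequality gives

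$$
\mathbb E\|\beta D^{-1/2}\Xi\|\le\beta\big(\sqrt{\operatorname{tr}D^{-1}}+\sqrt{k\|D^{-1}\|}\big)\le\beta\big(\sqrt{\rho M}+\sqrt{kr}\big)=o(r^{-1/2}).
$$

So the symmetric event $\|\beta D^{-1/2}\Xi\|\le r^{-1/2}$ has probability at least $1/2$. Let $\mathsf P_\psi$ be the law of $\psi+\beta D^{-1/2}\Xi$ conditioned on this event. It has mean $\psi$ and is supported on $\mathcal H=\{\Theta:\|\Theta\|^2\le C/r\}$. Furthermore,

$$
\mathrm{KL}(\mathsf P_\psi\,\|\,\mathsf P)\le\log2+\frac{\|D^{1/2}\psi\|_F^2}{2\beta^2}\le C\epsilon^2M.
$$

Set $f(\Theta,\Theta')=\epsilon r\sum_iu_i\langle\tilde W_i,\Theta\Theta'^\top\rangle$ on $\mathcal H^2$, and $f=0$ elsewhere. On $\mathcal H^2$, both $\|\Theta\Theta'^\top\|$ and $\|\Theta\Theta'^\top\|_F^2$ are at most $C/r$. For small $\epsilon$, (T1) therefore gives
$$\mathbb Ee^{f(\Theta,\Theta')}\le e^{C\epsilon^2r\|u\|_2^2}\le e^{C\epsilon^2M}.$$
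The Donsker–Varadhan inequality gives, for all $\psi$ at once,

$$
\epsilon r\sum_iu_i\langle\tilde W_i,\psi\psi^\top\rangle=\int f\,d\mathsf P_\psi^{\otimes2}\le\log\int e^f\,d\mathsf P^{\otimes2}+C\epsilon^2M.
$$

Apply Markov's inequality to the last integral, for both $u$ and $-u$. We obtain $Z(u)\le C\epsilon M/r$ with probability at least $1-2e^{-\epsilon^2M}$.

For each support of size $q=\lfloor M/b\rfloor$, the admissible vectors form a symmetric convex body. This body has a $1/2$-net of size at most $5^q$ in its own norm. The supremum of $Z$ over the body is at most twice its maximum over the net. There are at most $\binom Mq5^q=e^{o(M)}$ net points in total, so a union bound applies. Since $\epsilon$ was arbitrary, part 3 follows. ∎

### C.3 Stability

For $A\in\mathcal A$, define

$$
\mathcal E(A)=r\|A-A_0\|_F^2+r\langle N,A\rangle,\qquad h(t)=(\sqrt{1+t}-1)^2,\qquad H(A)=\frac1M\sum_{i\in\mathcal O(A)}h(t_i(A)).
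$$

By (3), Lemma C.1(2) and $r\le Cd$, every traceless symmetric $Z$ with $\|Z\|_F^2\le C/r$ satisfies

$$
V(A_0,Z)=2\langle A_0,Z\rangle+o(1/r).\tag{8}
$$

**Lemma C.4** (Near-Maximizers). *W.h.p., every $A\in\mathcal A$ with $F_M(A)\ge F_M(A_0)-2\sqrt d/M$ satisfies $\mathcal E(A)=o(1)$ and $H(A)=o(1/r)$, uniformly.*

*Proof.* Let
$$\Psi(A)=2\mu^{-1/2}F_M(A)-2=\frac1M\sum_i\big(t_i(A)-h(t_i(A))\big).$$
Suppose first that $\mathcal E(A)\le1$, so that $A\in\mathcal B$. Outside $\mathcal O(A)$ we have $h(t_i)=(\frac14+o(1))t_i^2$. By (6) and Lemma C.3(2),

$$
\Psi(A)=\langle A_0-N,A\rangle-\tfrac14V(A,A)-H(A)+o(1/r).\tag{9}
$$

We claim that $H(A_0)=o(1/r)$. For $i\in\mathcal O(A_0)$, let $u_i$ be $t_i=t_i(A_0)$ clipped to $[-1,1]$, and let $u_i=0$ otherwise. On $\mathcal O(A_0)$, both $h(t_i)$ and $u_i^2$ are at most $\min\{t_i^2,|t_i|\}=u_it_i$. Put $a=\frac rM\sum_iu_it_i$. Lemma C.3(3), applied to $u/\max\{1,\sqrt a\}$, gives $\min\{a,\sqrt a\}=o(1)$. Since $H(A_0)\le a/r$, the claim follows.

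Now put $\Delta=A-A_0$. By (8), (9) and $\langle N,A_0\rangle=0$,

$$
\begin{aligned}
\Psi(A_0)-\Psi(A)&=\langle N,A\rangle+\tfrac14V(\Delta,\Delta)+H(A)+o(1/r)\\
&\ge c\,\mathcal E(A)/r+H(A)-o(1/r).
\end{aligned}\tag{10}
$$

If instead $\mathcal E(A)>1$, the segment from $A_0$ to $A$ contains a point with $\mathcal E=1$. Applying (10) there and using the concavity of $\Psi$ gives $\Psi(A_0)-\Psi(A)\ge c/(2r)$. The hypothesis excludes this, because $\sqrt d/M=o(1/r)$. So (10) applies to $A$ and proves the lemma. ∎

**Lemma C.5** (Every Auxiliary Task Keeps a Margin). *W.h.p., $g_i^\top\hat Ag_i\ge1/2$ for every maximizer $\hat A$ and every $i$.*

*Proof.* Let $F^{(i)}$ be $F_M$ with its $i$-th term deleted. Choose a maximizer $A^{(i)}$ of $F^{(i)}$ as a measurable function of the other tasks. Adding $F_M(\hat A)\ge F_M(A^{(i)})$ and $F^{(i)}(A^{(i)})\ge F^{(i)}(\hat A)$ gives

$$
g_i^\top\hat Ag_i\ge g_i^\top A^{(i)}g_i.
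$$

We also have $F_M(A^{(i)})\ge F^{(i)}(A_0)\ge F_M(A_0)-\|g_i\|/M$, and $\max_i\|g_i\|\le2\sqrt d$ w.h.p. Lemma C.4 therefore gives $\|A^{(i)}\|_F^2\le L/r$ for all $i$ simultaneously. Since $A^{(i)}$ is independent of $g_i$, (T1) gives

$$
\mathbb P\big(\|A^{(i)}\|_F^2\le L/r\ \text{ and }\ g_i^\top A^{(i)}g_i<1/2\big)\le2e^{-c\sqrt r}.
$$

A union bound over $i$ completes the proof. ∎

### C.4 Proof of Theorem 3.1

Lemma C.4 gives $\|\hat A-A_0\|_F^2=o(1/r)$, which is the first claim. Fix $\delta\in(0,1/2)$.

*Lower bound on the rank.* Suppose $\operatorname{rank}\hat A\le(1-2\delta)k_*$. The Eckart–Young theorem and Lemma C.1(3) give $\|\hat A-A_0\|_F^2\ge(\delta k_*-1)c_\delta^2/r^2$. This is of order $1/r$, a contradiction.

*Upper bound on the rank.* Suppose the range of $\hat A$ contains a subspace of dimension $k=\lceil(1+2\delta)k_*\rceil$, and let $P$ be the orthogonal projection onto it. Ky Fan's principle and Lemma C.1(3) give

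$$
\langle N,P/k\rangle\ge\frac1k\sum_{j\le k}(\mu-\lambda_j)_+\ge\frac{c'}r
$$

for some $c'=c'(\delta)\in(0,1]$. Choose $s\in(0,1]$ so that $X=sP/k$ satisfies $\langle N,X\rangle=c'/r$. Then $X\in\mathcal B'$.

The matrix $Z=X-s\hat A$ is traceless and supported on the range of $\hat A$. Hence $\hat A\pm\epsilon Z\in\mathcal A$ for small $\epsilon$. By Lemma C.5, $\Psi$ is differentiable at $\hat A$, so its derivative along $Z$ vanishes:

$$
\frac1M\sum_i(1+u_i)\,t_i(Z)=0,\qquad u_i=(1+\hat t_i)^{-1/2}-1,\qquad\hat t_i=t_i(\hat A).\tag{11}
$$

Lemma C.5 also gives $1+\hat t_i\ge1/4$. It follows that

$$
|u_i|\le1,\qquad u_i^2\le4h(\hat t_i),\qquad|u_i\hat t_i|\le3h(\hat t_i).
$$

By Lemmas C.3(2) and C.4, we then have $\|u\|_2^2\le CM/r$. We claim that for $X'\in\{X,\hat A\}$,

$$
\frac1M\sum_iu_it_i(X')=-\tfrac12V(\hat A,X')+o(1/r).\tag{12}
$$

Outside $\mathcal O(\hat A)\cup\mathcal O(X')$ we have $u_i=-(\frac12+o(1))\hat t_i$. By Lemma C.3(2) and Cauchy–Schwarz, these indices contribute the right side of (12). The remaining indices contribute $o(1/r)$. For $X'=X$, this follows from parts 1 and 3 of Lemma C.3, after dividing $u$ by a constant. For $X'=\hat A$, their contribution is at most $3H(\hat A)$ in absolute value.

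By (8) and Lemma C.4, $V(\hat A,Z)=2\langle A_0,Z\rangle+o(1/r)$. Substituting (6) and (12) into (11) gives

$$
0=\langle A_0-N,Z\rangle-\langle A_0,Z\rangle+o(1/r)=-\frac{c'}r+s\langle N,\hat A\rangle+o(1/r).
$$

This contradicts $\langle N,\hat A\rangle=o(1/r)$.

Since $\delta$ was arbitrary, $\operatorname{rank}\hat A=(1+o(1))k_*$. Lemma C.1(5) gives the formula for $M=o(d^3)$. ∎

## D Deferred Proofs: The Threshold

Closeness in Frobenius norm does not imply full rank, so we now work in operator norm. The notation $\tilde O$ hides powers of $\log d$. Let $W_i=g_ig_i^\top-I$ and $A_1=I/d+S-I$. Define the following operators on symmetric matrices:

$$
\mathcal KX=2X+(m_4-3)\operatorname{diag}X,\qquad\mathcal R_iX=\langle W_i,X\rangle W_i-\mathcal KX,\qquad\mathcal R=\frac1M\sum_i\mathcal R_i.
$$

By (3), each $\mathcal R_i$ is centered.

**Lemma D.1.** *Let $M\ge d^3$. Let $\omega:\mathbb R\to\mathbb R$ be a fixed bounded Lipschitz function with $|\omega(t)-\frac38t^2|\le C|t|^3$, and put $\Omega(A)=\frac1M\sum_i\omega(\langle W_i,A\rangle)W_i$. Then w.h.p.:*

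1. *$\|\mathcal RX\|_F\le\tilde O(d^{-1/2})\|X\|_F$ for all symmetric $X$.*
2. *$\|\mathcal RA_1\|=\tilde O(d^{-3/2})$.*
3. *$\|\Omega(A)\|=\tilde O(d^{-5/4})$, uniformly over symmetric $A$ with $\|A\|\le3/d$.*

*Proof.* *Part 1.* Apply (T4) to the operators $\mathcal R_i/M$. The variable $\|W\|_F$ has $\psi_1$ norm $O(d)$. The variance term is therefore at most
$$\frac1M\sup_{\|X\|_F=1}\mathbb E\|W\|_F^2\langle W,X\rangle^2\le\frac{Cd^2}M,$$
and the maximum term is $\tilde O(d^2/M)$. Markov's inequality gives the claim.

*Part 2.* Fix $X$ and a set $E\subseteq[M]$. For unit $x$ we have $\|Wx\|\le\|g\||\langle g,x\rangle|+1$, so $\mathbb E\langle W,X\rangle^2\|Wx\|^2\le Cd\|X\|_F^2$. By (T4),

$$
\mathbb E\Big\|\frac1M\sum_{i\in E}\mathcal R_iX\Big\|\le\tilde O\big(\sqrt{d/M}+d/M\big)\|X\|_F\le\tilde O(1/d)\|X\|_F.\tag{13}
$$

Taking $X=I/d$ bounds $\mathcal R(I/d)$. It remains to bound $\mathcal R(S-I)=M^{-2}\sum_{i,j}\mathcal R_iW_j$.

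The sum over $i\ne j$ is four times the average, over a uniformly random set $E$, of the sum over $i\in E$ and $j\notin E$. Condition on $X=\frac1M\sum_{j\notin E}W_j$ and apply (13). Since $\mathbb E\|X\|_F\le Cd/\sqrt M$, these terms contribute $\tilde O(d^{-3/2})$.

The terms with $i=j$ sum to $M^{-2}\sum_i\|W_i\|_F^2W_i-\mathcal K(S-I)/M$. By (T1), $\|W_i\|_F^2=d^2(1+\epsilon_i)$ with $\max_i|\epsilon_i|=\tilde O(d^{-1/2})$. Using (T2), the norm of this sum is at most

$$
\frac{Cd^2}M\Big(\|S-I\|+\max_i|\epsilon_i|\,(\|S\|+1)\Big)=\tilde O(d^{-3/2}).
$$

*Part 3.* When $\max_i\|g_i\|^2\le4d$, the map $(A,x)\mapsto x^\top\Omega(A)x$ is $O(d^2)$-Lipschitz in $A$ and in the unit vector $x$. It therefore suffices to consider $d^{-10}$-nets. These have size $e^{O(d^2\log d)}$ for $A$ and $e^{O(d\log d)}$ for $x$.

Write $t=\langle W,A\rangle$, $\chi=\langle g,x\rangle^2$ and $\bar\chi=\min\{\chi,d^{1/4}\}$. Then $x^\top\Omega(A)x$ is the empirical mean of
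$$\omega(t)(\bar\chi-1)+\omega(t)(\chi-\bar\chi).$$

The second term is bounded by $C(\chi-\bar\chi)$, which does not involve $A$. We have $\mathbb Ee^{c(\chi-\bar\chi)}\le1+2e^{-cd^{1/4}}$ and $M\le d^K$. Hence $\sum_i(\chi_i-\bar\chi_i)\le d\log^2d$ with probability at least $1-2e^{-cd\log^2d}$. After a union bound over $x$, this term contributes $\tilde O(d^{-2})$.

For the first term, (T1) gives $\mathbb P(|t|>s)\le2e^{-cd\min\{s^2,s\}}$. Since $|\omega(t)|\le C\min\{t^2,|t|\}$, we get $\|\omega(t)\|_{\psi_1}\le C/d$. The first term thus has $\psi_1$ norm at most $Cd^{-3/4}$. By Bernstein's inequality, its empirical mean is within $d^{-5/4}\log d$ of its expectation with probability at least $1-2e^{-cd^2\log^2d}$. This permits a union bound over $(A,x)$.

That expectation is $\frac38\mathbb E[t^2(\chi-1)]+O(d^{-3/2})$. The quantity $\mathbb E[t^2(\chi-1)]$ is a joint cumulant of three quadratic forms in independent symmetric variables. Expanding it over connected partitions with even blocks gives a combination, with bounded coefficients, of

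$$
x^\top A^2x,\qquad\sum_jx_j^2(A^2)_{jj},\qquad\sum_jA_{jj}x_j(Ax)_j,\qquad\sum_jA_{jj}^2x_j^2.
$$

Each has absolute value at most $\|A\|^2=O(d^{-2})$. ∎

**Proof of Theorem 3.2.**

*Case $\alpha<4$.* The solution $\theta$ of (2) tends to a limit above $-2$. Theorem 3.1 gives a kernel of dimension at least $c(\alpha)d$.

*Case $\alpha=4$.* Here $\theta\to-2$, so $\ell$ is the right endpoint of the support of $n$. By (4), for each $\epsilon>0$ a positive fraction of the eigenvalues of $A_0$ are at most $\epsilon/d$. Since $\|\hat A-A_0\|_F^2=o(1/d)$, the Hoffman–Wielandt inequality gives $\lambda_{\min}(\hat A)\le2\epsilon/d$.

*Case $\alpha>4$.* Write $X^\circ=X-(\operatorname{tr}X/d)I$. The maps $X\mapsto X^\circ$ and $\mathcal K^{-1}$ commute, and both are bounded in the operator and Frobenius norms. Consider the compact convex set of symmetric matrices

$$
\mathcal U=\{A:\operatorname{tr}A=1,\ \|A-A_1\|\le d^{-11/10},\ \|A-A_1\|_F\le d^{-7/10}\}.
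$$

Bernstein's inequality gives $\max_j|S_{jj}-1|=\tilde O(d^{-3/2})$, so $\mathcal U$ contains $I/d+(S-I)^\circ$. By (T5), the extreme eigenvalues of $dA$ are $1\pm2/\sqrt\alpha+o(1)$ for every $A\in\mathcal U$. Every such $A$ is therefore positive definite, with $\|A\|\le3/d$. Since $\|g_i\|^2=(1+o(1))d$ uniformly in $i$, there is also a constant $c_0\in(0,1)$ with $g_i^\top Ag_i\in[c_0,3]$.

Let $\omega(t)=(1+t)^{-1/2}-1+t/2$ on $[c_0-1,2]$, extended continuously by constants. For $A\in\mathcal U$,

$$
\big(2\nabla F_M(A)\big)^\circ=\Big(\frac1M\sum_i\frac{W_i}{\sqrt{1+\langle W_i,A\rangle}}\Big)^\circ=\Big(S-I-\tfrac12(\mathcal K+\mathcal R)A+\Omega(A)\Big)^\circ.
$$

Define the continuous, trace-preserving map $\Gamma(A)=A+4\mathcal K^{-1}(\nabla F_M(A))^\circ$. Then

$$
\Gamma(A)-A_1=\big[2\mathcal K^{-1}(S-I)^\circ-(S-I)\big]+\mathcal K^{-1}\big(2\Omega(A)-\mathcal RA_1\big)^\circ-\mathcal K^{-1}\big(\mathcal R(A-A_1)\big)^\circ.
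$$

The first term is diagonal, with entries $\tilde O(d^{-3/2})$. By Lemma D.1, the second has operator norm $\tilde O(d^{-5/4})$, and the third has Frobenius norm $\tilde O(d^{-6/5})$. Consequently

$$
\|\Gamma(A)-A_1\|=\tilde O(d^{-6/5}),\qquad\|\Gamma(A)-A_1\|_F=\tilde O(d^{-3/4}).
$$

Thus $\Gamma$ maps $\mathcal U$ into itself, and Brouwer's theorem gives a fixed point. At this point $\nabla F_M$ is a multiple of $I$, so by concavity the point maximizes (1). Because it lies in $\mathcal U$, it has the claimed smallest eigenvalue.

By strict concavity of the square root, all maximizers share the values $g_i^\top Ag_i$. The difference $Z$ of two maximizers therefore satisfies $\langle W_i,Z\rangle=0$ for all $i$, so $(\mathcal K+\mathcal R)Z=0$. This operator is invertible by Lemma D.1(1). Hence $Z=0$. ∎

## E Target Tasks and the Anisotropic Case Study

**Proof of Corollary 3.3.** For $t\ge-1$ we have $|\sqrt{1+t}-1-t/2+t^2/8|\le C|t|^3$. So for $A\in\mathcal A$,

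$$
\mathbb E_g\sqrt{g^\top Ag}=1-\tfrac18V(A,A)+O(\|A\|_F^3),
$$

where $V$ uses the fourth moment of the target law. Here $r=o(d)$, so the value at $I/d$ is $1-o(1/r)$. Theorem 3.1 and parts 2 and 5 of Lemma C.1 give

$$
V(\hat A,\hat A)=2\|A_0\|_F^2+o(1/r)=\frac{20+o(1)}{7k_*}.
$$

This proves part 1.

For part 2, let $\phi=\hat A^{1/2}$ and $k=\operatorname{rank}\hat A$. A uniform point $z$ of the cube satisfies $\mathbb E\|\phi z\|^2=1$. So at least three quarters of the cube satisfies $\|\phi z\|\le2$. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. We can therefore choose greedily $q\ge\frac34e^{d/8}$ such points with pairwise Hamming distance above $d/4$. Each pair has margin at least $1/2$ under $I/d$.

Their images lie in a $k$-dimensional ball of radius $2$. If $\delta$ is the smallest distance between two images, comparing volumes gives $\delta\le8q^{-1/k}$. The corresponding task has margin $\delta/2\le6e^{-d/(8k)}$. Finally, $k=(1+o(1))k_*$. ∎

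**Proof of Theorem 3.4.** Distinct symmetric matrices give almost surely distinct values of $g^\top Ag$, so the objective is strictly concave. Its unique maximizer is invariant under coordinate sign changes, and hence equals $\operatorname{diag}(a)$ for some $a$. Write $q=\sum_ja_js_j\xi_j^2$, where the $\xi_j$ are independent standard Gaussians.

At least two of the $a_j$ are positive. Indeed, if $a=e_j$, then by monotone convergence the derivative toward another vertex $e_k$ is
$$\tfrac12\,\mathbb E\big[(s_k\xi_k^2-s_j\xi_j^2)q^{-1/2}\big]=+\infty.$$
It follows that $\beta=\mathbb Eq^{-1/2}$ is finite. Gaussian integration by parts gives

$$
\mathbb E[\xi_j^2q^{-1/2}]=\beta(1-p_j),\qquad p_j=\beta^{-1}\mathbb E[a_js_j\xi_j^2q^{-3/2}].
$$

The $p_j$ are nonnegative and sum to one, and $p_j>0$ exactly when $a_j>0$.

The first-order conditions provide a level $\ell>0$ with $s_j(1-p_j)\le\ell$, and equality holds whenever $a_j>0$. Thus $p_j=(1-\ell/s_j)_+$. Let $f(x)=\sum_j(1-x/s_j)_+$. Then $f(\ell)=1$, and $f$ is strictly decreasing wherever it is positive. We conclude that

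$$
a_k>0\iff s_k>\ell\iff f(s_k)=\sum_{j<k}\Big(1-\frac{s_k}{s_j}\Big)<1.\qquad∎
$$
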